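# Continuous and Polynomial Barrier Functions for Stochastic Reach-Avoid Verification with Degenerate or Unbounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A barrier function certifies that a discrete-time stochastic system reaches a target, without first leaving a safe set, with probability at least $\epsilon$ from every state of a compact initial set. Xue recently proved that continuous and polynomial barrier functions exist when this probability exceeds $\epsilon$, provided that the dynamics are continuous, the one-step successors are bounded, and the transition kernels are uniformly absolutely continuous. We determine what happens without these hypotheses. For any Borel system with a bounded safe set, a continuous barrier function exists if and only if the probability stays uniformly above $\epsilon$ under all sufficiently small perturbations of the state. For continuous dynamics and open sets, it suffices that the unperturbed probability exceed $\epsilon$, whatever the noise law. Under a uniform Carleman condition on the one-step moments, the barrier function can be chosen polynomial. For polynomial systems with semialgebraic data, the sum-of-squares hierarchy is then complete, although the unsafe region is not compact. Under further regularity assumptions, barrier functions of degree $2d$ lose at most a constant times the reciprocal of the $d$th Carleman sum. For additive noise with independent coordinates and densities proportional to $e^{-Q(|t|)}$, where $Q$ satisfies a mild growth condition, we prove a matching lower bound on every instance with regular drift and sets. The loss then has order $d^{-1/2}$ for Gaussian noise and $1/\log d$ for Laplace noise, and it tends to zero exactly when $\int_1^\infty Q(t)t^{-2}\,dt=\infty$.

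**Key words:** Discrete-time stochastic systems; Reach-avoid verification; Converse theorems; Polynomial barrier functions; Carleman's condition

## 1 Introduction

Reach-avoid verification asks for a lower bound on the probability that a system reaches a target set before it leaves a safe set. Barrier functions reduce this question about infinite trajectories to inequalities involving a single step. In practice one searches for them among continuous functions, and often among polynomials. It is therefore important to know which true specifications these classes can certify.

The strongest answer we know for discrete-time systems is due to Xue [1]. For continuous dynamics and bounded open safe and target sets, he proves that continuous and polynomial barrier functions exist whenever the specification holds strictly. His theorem has two further hypotheses. The transition kernels must be uniformly absolutely continuous with respect to Lebesgue measure, and all one-step successors of the safe set must lie in a compact set. The first excludes discrete noise and noise acting in only some directions. The second excludes additive Gaussian noise. Relaxing the hypotheses is left as future work in [1].

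The two hypotheses play different roles. Absolute continuity can be dropped altogether. Bounded noise can be dropped for continuous barrier functions, but for polynomials it must be replaced by a tail condition, and the tails govern the degree.

Our contributions are as follows. The safe set is bounded and the initial set is compact throughout, except in Remark 1.

1. For arbitrary Borel dynamics and sets, a continuous barrier function exists exactly when the specification holds strictly and robustly (Theorem 1). Robustness is automatic for continuous dynamics and open sets (Theorem 2). This gives the main theorem of [1] without absolute continuity or bounded noise.
2. Under a uniform Carleman condition, polynomials certify the same thresholds as continuous functions (Theorem 3). Under regularity assumptions on the kernel and the boundaries, the loss at degree $2d$ is $O(1/S_d)$, where $S_d$ is the partial Carleman sum (Theorem 4).
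3. For a class of additive noises that includes all densities proportional to $\prod_i e^{-|\theta_i|^\alpha}$, this order is exact on every instance with regular drift and sets (Theorem 5). Within this class, Carleman's condition is necessary and sufficient for the completeness of polynomials.
4. For polynomial systems with semialgebraic data and Carleman's condition, the sum-of-squares (SOS) hierarchy is complete, with no ball constraint on the unsafe region (Theorem 6).

### Related Work

Barrier functions for stochastic safety were developed in [6], and reach-avoid conditions in [7, 8]. An SOS treatment with time-varying certificates appears in [9]. A converse theorem for a single initial state was proved in [2] and extended to compact initial sets in [3]. The barrier functions in these two papers need not be continuous. The continuous converse of [1] was subsequently applied to controlled deterministic systems in [4], still under uniform absolute continuity. A continuous-time counterpart is given in [5]. Polynomial templates are known to be incomplete for almost-sure reachability [10].

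The link between robustness and regular certificates is established in other settings, including deterministic safety [11, 12] and stochastic stability [13, 14]. Robustly complete finite abstractions of stochastic systems are studied in [15]. Theorem 1 follows this line of thought. The use of Fatou's lemma in Theorem 2 adapts an argument of [3].

Our polynomial results draw on weighted approximation, surveyed in [16]. The scales $d^{1-1/\alpha}$ and $\log d$, and the threshold $\alpha=1$, are classical there; see also [17, 18]. Koehler and Wu [19] obtain $L^2$ approximation rates from a quantitative Denjoy–Carleman theorem. Moment matching is used to obtain sandwiching polynomials in [20], and weighted Markov inequalities give degree lower bounds in [21]. Our Lemma 2 adapts Bang's method for quasianalytic functions [22] to one-sided approximation, uniformly over a family of measures. Lemma 3 is a local variant of the Markov inequalities of Nevai and Totik [17], proved by the classical Poisson integral method. Carleman's condition has also been used for quadratic modules on noncompact sets [23].

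**From Almost Everywhere Approximation to Robustness.** The proof in [1] approximates a semicontinuous barrier function outside a set of small volume, and needs absolute continuity to discard that set. We instead solve a finite worst-case abstraction of the system. Its value satisfies the barrier inequalities with room to spare in the state variable, so it can be smoothed with no exceptional set.

Section 2 states the problem. Sections 3 and 4 treat continuous and polynomial barrier functions, and Section 5 treats SOS programs. Section 6 gives examples and Section 7 concludes.

We write $|y|$ for the Euclidean norm, $\langle y\rangle=(1+|y|^2)^{1/2}$, $t_+=\max\{t,0\}$, and $1_A$ for the indicator of $A$. The letters $c,C$ denote positive constants that may change from line to line and never depend on the degree parameter $d\ge1$.

## 2 Preliminaries

### 2.1 Discrete-Time Stochastic Systems

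We study
$$x_{k+1}=f(x_k,\theta_k),\qquad x_k\in\mathbb R^n,\tag{1}$$
where the disturbances $\theta_k\in\Theta\subseteq\mathbb R^m$ are i.i.d. Let $P(x,\cdot)$ be the law of $f(x,\theta)$, and put $Pv(x)=\mathbb E[v(f(x,\theta))]$. The safe, target and initial sets are $\mathcal X$, $\mathcal X_r$ and $\mathcal X_0$, and $\mathcal X_u=\mathcal X\setminus\mathcal X_r$.

**Assumption 1.** The map $f$ is Borel. The sets $\mathcal X_r\subseteq\mathcal X$ are bounded and Borel, and $\mathcal X_0\subseteq\mathcal X_u$ is nonempty and compact.

For a trajectory, let $\zeta$ be the first time at which it lies outside $\mathcal X_u$. The trajectory *succeeds* if $\zeta<\infty$ and its state at time $\zeta$ lies in $\mathcal X_r$. Let $\mathbb P_{\rm RA}(x)$ be the probability of success from $x$, and put
$$\epsilon_*=\inf_{x\in\mathcal X_0}\mathbb P_{\rm RA}(x).$$

**Problem 1.** Given $\epsilon\in(0,1)$, certify that $\epsilon_*\ge\epsilon$.

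A *$\delta$-perturbation* is a sequence $s=(s_k)_{k\ge0}$ of Borel maps of $\mathbb R^n$ with $|s_k(y)-y|\le\delta$ for all $k,y$. It defines a perturbed trajectory
$$z_0=s_0(x),\qquad z_{k+1}=s_{k+1}(f(z_k,\theta_k)),$$
whose probability of success is denoted by $\mathbb P^s_{\rm RA}(x)$. The *robust threshold* is
$$\epsilon_{\rm rob}=\lim_{\delta\downarrow0}\ \inf\{\mathbb P^s_{\rm RA}(x): x\in\mathcal X_0,\ s\text{ a }\delta\text{-perturbation}\}.$$
The limit exists by monotonicity, and $\epsilon_{\rm rob}\le\epsilon_*$.

### 2.2 Barrier Functions

A *barrier function for $\epsilon$* is a continuous $v:\mathbb R^n\to\mathbb R$ such that, for some $\gamma\in(0,1)$,
$$\begin{aligned}
v&\ge\epsilon&&\text{on }\mathcal X_0,&&\text{(2a)}\\
v&\le\gamma Pv&&\text{on }\mathcal X_u,&&\text{(2b)}\\
v&\le1&&\text{on }\mathcal X_r,&&\text{(2c)}\\
v&\le0&&\text{on }\mathbb R^n\setminus\mathcal X.&&\text{(2d)}
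\end{aligned}$$
These are the inequalities of [2, 3]. Since $v$ is bounded above by (2d), $Pv$ is defined in $[-\infty,\infty)$. We call $v$ *strict* if all four inequalities hold with a common positive margin.

The formulation in [1] uses open sets, a compact set $\widehat{\mathcal X}\supseteq\overline{\mathcal X}\cup f(\overline{\mathcal X},\Theta)$, and an extra constant $\beta\ge0$. It requires of $\tilde v\in C(\widehat{\mathcal X})$ that
$$\tilde v\ge\epsilon-\frac{(1-\epsilon)\beta}{1-\gamma},\qquad \beta+\tilde v\le\gamma P\tilde v,\qquad\tilde v\le1,\qquad(1-\gamma)\tilde v\le-\beta\tag{3}$$
on $\mathcal X_0$, $\overline{\mathcal X_u}$, $\overline{\mathcal X_r}$ and $\overline{\widehat{\mathcal X}\setminus\mathcal X}$, respectively.

In the setting of [1], nothing is lost by using (2). If $\tilde v$ satisfies (3), then the positive part of $((1-\gamma)\tilde v+\beta)/(1-\gamma+\beta)$, extended by zero, satisfies (2). Conversely, a strict barrier function satisfies (3) strictly for all small $\beta\ge0$, because its margins pass to the closures by continuity.

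## 3 Continuous Barrier-like Conditions

We first show that a continuous barrier function certifies more than the nominal specification.

**Lemma 1.** Under Assumption 1, a continuous function $v$ satisfying (2b)–(2d) obeys $v\le\mathbb P_{\rm RA}$ on $\mathbb R^n$. If it also satisfies (2a), then $\epsilon_{\rm rob}\ge\min\{1,\epsilon/\gamma\}$.

**Proof.** The function $u=v_+$ satisfies the same inequalities and has compact support. Let $\omega$ be its modulus of continuity. Consider a $\delta$-perturbed trajectory, and let $\mathcal F_k=\sigma(\theta_0,\dots,\theta_{k-1})$. On $\{k<\zeta\}$,
$$u(z_k)\le\gamma\,\mathbb E[u(z_{k+1})\mid\mathcal F_k]+\omega(\delta).$$
Multiply by $\gamma^k1_{\{k<\zeta\}}$, take expectations and sum over $k$. Since $u$ is bounded, (2c) and (2d) give
$$u(z_0)\le\mathbb E\big[\gamma^\zeta1_{\{\text{success}\}}\big]+\frac{\omega(\delta)}{1-\gamma}.$$
Taking $\delta=0$ proves the first claim.

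Now let $x\in\mathcal X_0$. If $z_0\in\mathcal X_r$, then $\mathbb P^s_{\rm RA}(x)=1$. Otherwise success requires $\zeta\ge1$, so
$$\epsilon-\omega(\delta)\le\gamma\,\mathbb P^s_{\rm RA}(x)+\frac{\omega(\delta)}{1-\gamma}.$$
Let $\delta\downarrow0$. ∎

**Theorem 1 (Continuous Barrier Functions).** Under Assumption 1, the following are equivalent for $\epsilon\in(0,1)$.

- (a) $\epsilon<\epsilon_{\rm rob}$.
- (b) There is a barrier function for $\epsilon$.
- (c) There is a strict barrier function for $\epsilon$ of the form $u-c$, where $0\le u\in C_c^\infty(\mathbb R^n)$ and $c>0$.

**Proof. 1. Sufficiency Direction.** Clearly (c) implies (b), and (b) implies (a) by Lemma 1.

**2. Necessity Direction.** Assume (a). Choose $\epsilon_1>\epsilon$ and $h>0$ such that $\mathbb P^s_{\rm RA}\ge\epsilon_1$ on $\mathcal X_0$ for every $2h$-perturbation $s$.

**Step 1: A Finite Abstraction.** Partition $\mathbb R^n$ into congruent half-open cubes of diameter $h$, called cells. Let $D(y)$ be the cell containing $y$. Let $\mathcal A$ consist of the functions $a:\mathbb R^n\to[0,1]$ that are constant on cells and vanish on every cell not contained in $\mathcal X$. Such a function is described by finitely many numbers. For $\gamma\in(0,1]$, define
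$$B_\gamma a=1_{\mathcal X_r}+\gamma1_{\mathcal X_u}Pa,\qquad (T_\gamma a)(y)=\inf\{B_\gamma a(z):\operatorname{dist}(z,D(y))\le h\}.$$
The map $T_\gamma$ sends $\mathcal A$ into itself, preserves order, and is nonexpansive in the supremum norm. The iterates $a_N=T_1^N0$ therefore increase to some $a_\infty\in\mathcal A$. The convergence is uniform because only finitely many cells are involved. Hence $T_1a_\infty=a_\infty$.

**Step 2: The Value on the Initial Set.** We claim that $a_\infty\ge\epsilon_1$ on $\mathcal X_0$. Put $W=B_1a_\infty$ and fix $\eta>0$. For each $k$ and each cell $D$, choose a point $z_{k,D}$ within distance $h$ of $D$ such that
$$W(z_{k,D})\le a_\infty|_D+\eta2^{-k-1}.$$
Then $s_k(y)=z_{k,D(y)}$ defines a $2h$-perturbation. Along the perturbed trajectory from $x\in\mathcal X_0$, on $\{k<\zeta\}$,
$$\mathbb E[W(z_{k+1})\mid\mathcal F_k]\le Pa_\infty(z_k)+\eta2^{-k-2}=W(z_k)+\eta2^{-k-2}.$$
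Thus $\mathbb E[W(z_{\min\{\zeta,N\}})]\le a_\infty(x)+\eta$ for every $N$. Since $W\ge0$ and $W=1$ on $\mathcal X_r$, letting $N\to\infty$ gives
$$\epsilon_1\le\mathbb P^s_{\rm RA}(x)\le a_\infty(x)+\eta.$$
As $\eta$ is arbitrary, the claim follows.

**Step 3: Discounting.** Induction on $N$ gives $T_\gamma^N0\ge\gamma^Na_N$. Fix $\epsilon_2\in(\epsilon,\epsilon_1)$. Choose $N$ large and then $\gamma<1$ close to $1$, so that $a:=T_\gamma^N0\ge\epsilon_2$ on $\mathcal X_0$. By monotonicity $a\le T_\gamma a$. In particular,
$$a(y)\le B_\gamma a(z)\qquad\text{whenever }|y-z|\le h.\tag{4}$$

**Step 4: Smoothing.** Let $a^+(y)=\sup\{a(y'):|y'-y|<h/2\}$. Let $u$ be the convolution of $a^+$ with a smooth probability density supported in $\{|y|<h/2\}$. Then $0\le u\in C_c^\infty(\mathbb R^n)$, and by (4),
$$a(z)\le u(z)\le\sup_{|y-z|\le h}a(y)\le B_\gamma a(z)\le B_\gamma u(z)\qquad(z\in\mathbb R^n).$$
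So $u\ge\epsilon_2$ on $\mathcal X_0$, and $u$ satisfies (2b)–(2d). For $0<c<\epsilon_2-\epsilon$, the function $u-c$ satisfies (2a)–(2d) with margins $\epsilon_2-\epsilon-c$, $(1-\gamma)c$, $c$ and $c$. ∎

Robustness is automatic when successful trajectories almost surely avoid the discontinuities of the problem.

**Assumption 2.** There is a Borel set $\mathcal Z\subseteq\mathbb R^n\times\Theta$ such that $f(\cdot,\theta)$ is continuous at $x$ whenever $(x,\theta)\notin\mathcal Z$. From each initial state in $\mathcal X_0$, almost every successful trajectory satisfies $(x_k,\theta_k)\notin\mathcal Z$ and $x_k\in\operatorname{int}\mathcal X$ for $k<\zeta$, and $x_\zeta\in\operatorname{int}\mathcal X_r$.

This holds with $\mathcal Z=\emptyset$, for every noise law, if $f$ is continuous in $x$ and $\mathcal X,\mathcal X_r$ are open. It also holds for switched dynamics if the kernels have densities and the switching surfaces, $\partial\mathcal X$ and $\partial\mathcal X_r$ lie in a closed null set disjoint from $\mathcal X_0$.

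**Theorem 2.** Under Assumptions 1 and 2, $\epsilon_{\rm rob}=\min_{\mathcal X_0}\mathbb P_{\rm RA}$. Consequently, (a)–(c) of Theorem 1 hold if and only if $\mathbb P_{\rm RA}(x)>\epsilon$ for every $x\in\mathcal X_0$.

**Proof.** Choose $\delta_j\to0$, $\delta_j$-perturbations $s^j$ and points $x^j\in\mathcal X_0$ with $\mathbb P_{\rm RA}^{s^j}(x^j)\to\epsilon_{\rm rob}$. Passing to a subsequence, assume $x^j\to x\in\mathcal X_0$. Drive all trajectories by the same disturbances.

For almost every realization on which the unperturbed trajectory from $x$ succeeds, induction on $k$ gives $z^j_k\to x_k$ for $k\le\zeta$. These limits are interior points of $\mathcal X$, and the last is an interior point of $\mathcal X_r$. The $j$th perturbed trajectory therefore succeeds for all large $j$. Fatou's lemma gives
$$\epsilon_{\rm rob}\ge\mathbb P_{\rm RA}(x)\ge\epsilon_*\ge\epsilon_{\rm rob}.\qquad∎$$

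**Remark 1.** The existence statement extends to unbounded $\mathcal X$ and $\mathcal X_r$. Suppose that Assumption 2 holds and $\mathbb P_{\rm RA}>\epsilon$ on $\mathcal X_0$. Intersect both sets with the open ball of radius $j$. For some $j$, the truncated success probability exceeds $\epsilon$ on all of $\mathcal X_0$. Otherwise, the same Fatou argument would produce $x\in\mathcal X_0$ with $\mathbb P_{\rm RA}(x)\le\epsilon$. The function $u$ constructed for the truncated problem is nonnegative and vanishes outside the ball, so it satisfies (2) for the original sets.

## 4 Polynomial Barrier Functions

With unbounded noise, the Stone–Weierstrass argument of [1] is unavailable. A polynomial barrier function must be nonpositive on an unbounded region, and its large negative values there enter (2b). We need one-sided approximation with a small error under all transition measures at once.

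### 4.1 Existence under Carleman's Condition

Let $\mathcal N$ be a family of finite positive Borel measures on $\mathbb R^n$. Suppose that
$$m_{2j}=\sup_{\nu\in\mathcal N}\int\langle y\rangle^{2j}\,d\nu$$
is finite for every $j$, with $m_0=1$. Its *Carleman sums* are
$$S_d=\sum_{j=1}^dm_{2j}^{-1/(2j)}.$$

For $\varphi:\mathbb R^n\to\mathbb C$, let $E_d(\varphi)$ be the infimum of $\sup_{\nu\in\mathcal N}\int r\,d\nu$ over complex polynomials $\pi$ and real polynomials $r$, both of degree at most $2d$, with $|\varphi-\pi|\le r$ on $\mathbb R^n$. This is a seminorm on the functions bounded by a multiple of $\langle y\rangle^{2d}$. It vanishes on polynomials of degree at most $2d$. If $\varphi$ is real and $E_d(\varphi)<\eta$, then suitable polynomials $p_\pm=\operatorname{Re}\pi\pm r$ satisfy
$$p_-\le\varphi\le p_+,\qquad\sup_{\nu\in\mathcal N}\int(p_+-p_-)\,d\nu<2\eta.\tag{5}$$

**Lemma 2.** If $\varphi(y)=\int e^{i\xi\cdot y}\hat\varphi(\xi)\,d\xi$ with $\hat\varphi\in L^1(\mathbb R^n)$, then
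$$E_d(\varphi)\le e^{1-S_d/e}\|\hat\varphi\|_1+\int_{|\xi|>S_d/e^2}|\hat\varphi(\xi)|\,d\xi.$$

**Proof. Step 1: Moment Ratios.** For odd $k$, put $m_k=(m_{k-1}m_{k+1})^{1/2}$. For $0\le k\le2d$,
$$|\psi|\le\langle y\rangle^k\quad\Longrightarrow\quad E_d(\psi)\le m_k.\tag{6}$$
For odd $k$, this follows by taking $r=\frac12(\lambda\langle y\rangle^{k-1}+\lambda^{-1}\langle y\rangle^{k+1})$ with $\lambda=(m_{k+1}/m_{k-1})^{1/2}$.

Let $\rho_k=m_{k-1}/m_k$. Then $\rho_{2j-1}=\rho_{2j}\le1$, and $(\rho_k)$ is nonincreasing by the Cauchy–Schwarz inequality. Also $m_{2j}^{-1/(2j)}$ is the geometric mean of $\rho_2,\rho_4,\dots,\rho_{2j}$. Carleman's inequality [24] states that $\sum_{j\le d}(b_1\cdots b_j)^{1/j}\le e\sum_{j\le d}b_j$ for positive $b_j$. Hence
$$\sum_{j=1}^d\rho_{2j}\le S_d\le e\sum_{j=1}^d\rho_{2j}.\tag{7}$$
In particular, $\Lambda:=\sum_{k=1}^{2d}\rho_k\ge2S_d/e$.

**Step 2: A Single Frequency.** Fix a unit vector $\omega$ and put
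$$A_k(t)=E_d\big((\omega\cdot y)^ke^{it\omega\cdot y}\big).$$
For $k\le2d$ we have $A_k(0)=0$ and $A_k(t)\le m_k$. For $0\le k<l\le2d$ and $\tau\ge0$, Taylor's formula for $e^{i\tau\omega\cdot y}$ and (6) give
$$A_k(t+\tau)\le\sum_{j=0}^{l-k-1}\frac{\tau^j}{j!}A_{k+j}(t)+\frac{\tau^{l-k}}{(l-k)!}m_l.$$

Say that $t$ has *level* $l$ if $A_k(t)\le e^{k-l}m_k$ for $0\le k\le l$. The point $0$ has level $2d$. Suppose that $t$ has level $l\ge1$ and $0\le\tau\le\rho_l/e$. Since $m_{k+j}\le m_k\rho_l^{-j}$ for $k+j\le l$, we obtain, for $k<l$,
$$A_k(t+\tau)\le e^{k-l}m_k\sum_{j\ge0}\frac{(e\tau/\rho_l)^j}{j!}\le e^{k-l+1}m_k.$$
So $t+\tau$ has level $l-1$.

Take $l_0=\lfloor\Lambda/2\rfloor$. By iteration, every $t$ between $0$ and $e^{-1}\sum_{l_0<l\le2d}\rho_l$ has level $l_0$. The last sum is at least $\Lambda-l_0\ge S_d/e$. Therefore
$$E_d(e^{i\xi\cdot y})\le e^{-l_0}\le e^{1-S_d/e}\qquad(|\xi|\le S_d/e^2).$$

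**Step 3: Superposition.** Partition the ball $\{|\xi|\le S_d/e^2\}$ into finitely many Borel sets of diameter at most $\eta$. On each, replace $e^{i\xi\cdot y}$ by its value at one chosen frequency. This changes $\varphi$ by at most $\eta\|\hat\varphi\|_1\langle y\rangle$. Apply Step 2 to the resulting finite sum. Apply (6) to the error and to the integral outside the ball. Then let $\eta\downarrow0$. ∎

For system (1), we take from now on
$$\mathcal N=\{P(x,\cdot):x\in\mathcal X_u\}\cup\{\text{unit point masses at points of }\overline{\mathcal X}\}.$$

**Assumption 3.** All $m_{2j}$ are finite, and $S_d\to\infty$.

For bounded successors, as in [1], we have $S_d\ge cd$. More generally, if $\sup_{x\in\mathcal X_u}\mathbb E\,e^{c|f(x,\theta)|}<\infty$ for some $c>0$, then $m_{2j}^{1/(2j)}\le Cj$ and Assumption 3 holds.

**Theorem 3 (Polynomial Barrier Functions).** Under Assumptions 1 and 3, conditions (a)–(c) of Theorem 1 are equivalent to the existence of a strict polynomial barrier function for $\epsilon$.

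**Proof.** Such a polynomial gives (b). Conversely, let $v=u-c$ be as in (c), with margin $\mu$. Lemma 2 gives $E_d(v)=E_d(u)\to0$. By (5), there is a polynomial $p\le v$ such that $v-p\le\mu/2$ on $\overline{\mathcal X}$ and $P(v-p)\le\mu/2$ on $\mathcal X_u$. It satisfies (2) with margin $\mu/2$. ∎

### 4.2 An Upper Bound on the Loss

Let $\epsilon_d$ be the supremum of the thresholds that admit a polynomial barrier function of degree at most $2d$, with any $\gamma\in(0,1)$. Put $\epsilon_d=0$ if there is none. The *loss* at this degree is
$$\Delta_d=\epsilon_*-\epsilon_d\ge0.$$
Let $\varrho(y)$ be the distance from $y$ to $\Gamma=\partial\mathcal X\cup\partial\mathcal X_r$.

**Assumption 4.** We have $\mathcal X_0\cap\Gamma=\emptyset$, and there is $L$ such that for all $x,x'\in\mathcal X_u$:

1. $|P\varphi(x)-P\varphi(x')|\le L|x-x'|$ for all Borel $\varphi$ with $|\varphi|\le1$;
2. $P(x,\{\varrho\le t\})\le Lt$ for all $t>0$;
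3. the mean exit time $H(x)=\mathbb E_x[\zeta]$ is at most $L$.

**Theorem 4 (Degree Bound).** Under Assumptions 1 and 4, if all $m_{2j}$ are finite, then $\Delta_d\le C/S_d$ for all $d\ge1$. The constant depends only on $L$ and the sets $\mathcal X,\mathcal X_r,\mathcal X_0$.

**Proof.** Put $h=e^2/S_d$. Since $\Delta_d\le1$, we may assume $h\le1$.

**Step 1: A Function with Slack.** Let $V=\mathbb P_{\rm RA}$ and $W=V-\lambda H$, where $\lambda\in[0,1]$ will be chosen later and $H=0$ outside $\mathcal X_u$. All constants below are independent of $\lambda$. Then $W=1$ on $\mathcal X_r$ and $W=0$ outside $\mathcal X$. The Markov property gives
$$W=PW-\lambda\quad\text{on }\mathcal X_u.\tag{8}$$
By items 1 and 3 of Assumption 4, $W$ is bounded and is Lipschitz on $\mathcal X_u$. If $|y-z|<\varrho(y)$, then $y$ and $z$ lie in the same one of the sets $\mathcal X_r$, $\mathcal X_u$, $\mathbb R^n\setminus\mathcal X$. Hence
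$$|W(y)-W(z)|\le C|y-z|+C1_{\{|y-z|\ge\varrho(y)\}}.\tag{9}$$

**Step 2: A Band-Limited Minorant.** Fix a nonnegative Schwartz function $\kappa$ of integral one whose Fourier transform is supported in the unit ball. Put
$$\kappa_h=h^{-n}\kappa(\cdot/h),\qquad b=(1+\varrho/h)^{-n-1}.$$
By (9) and the rapid decay of $\kappa$,
$$|W*\kappa_h-W|\le C_1(h+b).$$
Since $\varrho$ is 1-Lipschitz, $b(y-hz)/b(y)$ lies between $(1+|z|)^{-n-1}$ and $(1+|z|)^{n+1}$. Thus $C_2^{-1}b\le b*\kappa_h\le C_2b$. It follows that
$$F=(W-C_1C_2b)*\kappa_h-C_1h$$
satisfies $0\le W-F\le C(h+b)$.

**Step 3: A Polynomial Minorant.** As $\Gamma$ is compact and $h\le1$, we have $\|W-C_1C_2b\|_1\le C$. The Fourier transform of $F+C_1h$ is therefore bounded by $C$ and supported in $\{|\xi|\le1/h\}$. Lemma 2 gives
$$E_d(F)\le Ch^{-n}e^{-e/h}\le Ch.$$
By (5), there is a polynomial $p\le F$ of degree at most $2d$ with $\int(F-p)\,d\nu\le Ch$ for all $\nu\in\mathcal N$.

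On $\mathcal X_0$ we have $b\le Ch$, because $\varrho$ is bounded away from zero there. On $\mathcal X_u$, item 2 of Assumption 4 gives
$$Pb(x)=(n+1)\int_0^\infty\frac{P(x,\{\varrho\le ht\})}{(1+t)^{n+2}}\,dt\le Ch.$$
Consequently, for a constant $C_3$,
$$p\le W\text{ on }\mathbb R^n,\qquad P(W-p)\le C_3h\text{ on }\mathcal X_u,\qquad W-p\le C_3h\text{ on }\mathcal X_0.$$

**Step 4: The Barrier Inequalities.** We may assume $2C_3h<1$. Choose $\lambda=2C_3h$ and $\gamma=1-C_3h$. On $\mathcal X_u$, (8) and $Pp\le1$ give
$$p\le PW-\lambda\le Pp-C_3h\le\gamma Pp.$$
Conditions (2c) and (2d) follow from $p\le W$. Finally, $p\ge\epsilon_*-(2L+1)C_3h$ on $\mathcal X_0$. Hence $\Delta_d\le(2L+1)C_3h$. ∎

For bounded successors, Theorem 4 gives $\Delta_d=O(1/d)$ under Assumption 4.

### 4.3 A Matching Lower Bound

Let $Q:[0,\infty)\to[0,\infty)$ be continuous with $Q(0)=0$. Suppose that, for some $a_0>0$,
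$$Q(t)/t^{a_0}\ \text{ is positive and nondecreasing on }(0,\infty).\tag{10}$$
Then $Q$ increases strictly to infinity. Put
$$w(t)=e^{-Q(|t|)},\qquad q_j=Q^{-1}(j),\qquad J_d=\sum_{j=1}^d\frac1{q_j}.$$
The next lemma limits how quickly a polynomial can change if it is nearly bounded in the weighted mean.

**Lemma 3.** Let $R>0$ and $h=J_1/J_d$. Suppose that a real univariate polynomial $p$ of degree at most $2d$ satisfies $\int_{\mathbb R}(|p|-1)_+w\,dt\le h$. Then $|p'|\le C/h$ on $[-R,R]$, where $C$ depends only on $Q$ and $R$.

**Proof. Step 1: Growth on the Real Line.** Since $h\le1$, we have $\int|p|w\le C$. Hence $\int_{-q_d}^{q_d}|p|\le Ce^d$. Expand $p$ in the Legendre polynomials $L_k(t/q_d)$. The $k$th coefficient has modulus at most $(2k+1)Ce^d/(2q_d)$, and $|L_k(t)|\le(2|t|)^k$ for $|t|\ge1$. For a suitable $C_4>0$, it follows that $|p|\le e^U$ on $\{|t|>q_d\}$, where
$$U(t)=\begin{cases}Q(|t|),&|t|\le q_d,\\ C_4d+2d\log(|t|/q_d),&|t|>q_d.\end{cases}$$
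On all of $\mathbb R$ we therefore have
$$|p|e^{-U}\le1+(|p|-1)_+w.\tag{11}$$
Moreover,
$$\int_{q_1}^\infty\frac{U(t)}{t^2}\,dt\le\sum_{j=1}^{d-1}(j+1)\Big(\frac1{q_j}-\frac1{q_{j+1}}\Big)+\frac{(C_4+2)d}{q_d}\le CJ_d.\tag{12}$$

**Step 2: Growth near the Real Line.** Let $z=x+iy$ with $|x|\le R+1$ and $0<|y|\le h$. Let $\omega_z$ be the probability measure on $\mathbb R$ with density $|y|/(\pi((t-x)^2+y^2))$. Put $R'=\max\{2R+2,q_1\}$.

The function $U$ is bounded on $[-R',R']$ uniformly in $d$, since $q_d\ge R'$ for all but finitely many $d$. Outside that interval, the density of $\omega_z$ is at most $4h/(\pi t^2)$. By (12), $\int U\,d\omega_z\le C$.

We may assume $p\ne0$. The Poisson inequality $\log|p(z)|\le\int\log|p|\,d\omega_z$, Jensen's inequality and (11) give
$$\log|p(z)|\le\log\int|p|e^{-U}d\omega_z+\int U\,d\omega_z\le\log\Big(1+\frac h{\pi|y|}\Big)+C.$$
Thus $|p(z)|\le Ch/|y|$.

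**Step 3: The Derivative.** Fix $x\in[-R,R]$. On the circle $|z-x|=h$, the factor $1-(z-x)^2/h^2$ has modulus $2|\operatorname{Im}z|/h$. Its product with $p$ is therefore bounded by $C$ on that circle. The derivative of this product at $x$ is $p'(x)$, so Cauchy's estimate proves the lemma. ∎

**Theorem 5 (Exact Order of the Loss).** Let $f(x,\theta)=g(x)+\theta$, where $g$ is locally Lipschitz. Let the coordinates of $\theta$ be independent, each with density proportional to $w$, where $Q$ satisfies (10). Let $\mathcal X_r\subseteq\mathcal X$ be nonempty bounded open sets with $\operatorname{vol}\{\varrho\le t\}\le Ct$ for $0<t\le1$. Let $\mathcal X_0\subseteq\mathcal X\setminus\overline{\mathcal X_r}$ be nonempty and compact. Then
$$\frac c{J_d}\le\Delta_d\le\frac C{J_d}\qquad\text{for all }d\ge1.$$
In particular, every $\epsilon\in(0,\epsilon_*)$ admits a polynomial barrier function if and only if $\int_1^\infty Q(t)t^{-2}\,dt=\infty$.

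The volume condition holds for semialgebraic sets and for Lipschitz domains.

**Proof. 1. Upper Bound.** We check Assumption 4. Since $w$ is even and unimodal, $\|w(\cdot-t)-w\|_1\le2|t|$. Together with the Lipschitz continuity of $g$ on $\mathcal X$, this gives item 1. Item 2 follows from the bounded density and the volume condition. The density is positive and continuous, so
$$P(x,\mathcal X_r)\ge c_0>0\qquad(x\in\mathcal X).\tag{13}$$
Hence $H\le1/c_0$, which is item 3.

By (10), $Q(\lambda q_k)\ge k\lambda^{a_0}$ for $\lambda\ge1$. Also $q_{2k}\le2^{1/a_0}q_k$ and $q_k\le k^{1/a_0}q_1$. A single coordinate $\vartheta$ of the noise therefore satisfies
$$\mathbb E|\vartheta|^k\le q_k^k\Big(1+Cq_k\int_1^\infty\big(\lambda e^{-\lambda^{a_0}}\big)^k\,d\lambda\Big)\le(Cq_k)^k.$$
Thus $m_{2j}^{1/(2j)}\le Cq_j$ and $S_d\ge cJ_d$. Theorem 4 gives the upper bound.

**2. Lower Bound.** Put $h=J_1/J_d$ and $V=\mathbb P_{\rm RA}$. By (13), $V\ge c_0$ on $\mathcal X$. If no threshold admits a polynomial barrier function of degree at most $2d$, then $\Delta_d\ge c_0\ge c_0h$.

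Otherwise, let $p$ be such a barrier function for $\epsilon$. Lemma 1 gives $p\le V$. By Theorem 2, there is $x_*\in\mathcal X_0$ with $V(x_*)=\epsilon_*$. Since $0<\epsilon\le\gamma Pp(x_*)$ and $V(x_*)=PV(x_*)$,
$$\epsilon_*-\epsilon\ge P(V-p)(x_*).\tag{14}$$

Translate coordinates so that $g(x_*)=0$, and write $y=(t,y')$. Choose a closed cube $I\times K\subset\mathcal X$ of side $\ell>0$. For $y'\in K$, follow the line through $I\times\{y'\}$ to the right until its first point $(t_0,y')$ outside $\mathcal X$. Along this line,
$$p(t_0,y')\le0,\qquad V(t,y')\ge c_0\quad(t_0-\ell\le t<t_0).$$
All these intervals lie in a fixed interval $[-R,R]$. Define
$$D(y')=\int_{\mathbb R}(V-p)(t,y')\,w(t)\,dt.$$

We claim that $D(y')\ge ch$. This is clear if $D(y')>h$. Otherwise Lemma 3 applies to $p(\cdot,y')$, because $p\le V$ and $0\le V\le1$ imply $(|p|-1)_+\le V-p$. It gives $p(t,y')\le c_0/2$ for $t_0-c_1h\le t<t_0$, where $c_1\in(0,\ell]$ is independent of $p$, $d$ and $y'$. Hence
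$$D(y')\ge\tfrac12c_0c_1w(R)h,$$
which proves the claim.

Integrate the claim over $y'\in K$ against the law of the remaining noise coordinates; for $n=1$ no integration is needed. Since $V-p\ge0$, (14) yields $\epsilon_*-\epsilon\ge ch$. Taking the supremum over $\epsilon$ proves the lower bound.

Finally, $\sum_{j\ge1}1/q_j=\int_0^\infty\lfloor Q(t)\rfloor t^{-2}\,dt$. So $J_d\to\infty$ exactly when the stated integral diverges. ∎

Theorem 5 gives the following orders as $d\to\infty$.

| $Q(t)$ | Order of $\Delta_d$ |
|---|---|
| $t^\alpha$, $\alpha>1$ | $d^{-(1-1/\alpha)}$ |
| $t^2/(2\sigma^2)$ (Gaussian) | $d^{-1/2}$ |
| $t$ (Laplace) | $1/\log d$ |
| $t/\log(e+t)$ | $1/\log\log d$ |
| $t^\alpha$, $0<\alpha<1$ | bounded away from zero |

If $J_d\to\infty$, the proof shows that Assumption 3 holds. If $J_d$ is bounded, Theorems 2, 3 and 5 show that it fails. Within this class, Assumption 3 is therefore necessary and sufficient for the completeness of polynomials.

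## 5 Computation via Sum-of-Squares Programming

### 5.1 Algebraic Assumptions and the SOS Program

The quadratic module generated by polynomials $g_1,\dots,g_k$ consists of all $\sigma_0+\sum_i\sigma_ig_i$ in which each $\sigma_i$ is SOS. It is *Archimedean* if it contains $R^2-|y|^2$ for some $R$. Putinar's theorem [25] states that an Archimedean module contains every polynomial that is strictly positive on $\{g_1\ge0,\dots,g_k\ge0\}$.

**Assumption 5.** For every polynomial $p$, the function $Pp$ agrees on $\mathcal X_u$ with a polynomial, also denoted by $Pp$. The sets $\mathcal X_0,\overline{\mathcal X_u},\overline{\mathcal X_r}$ are basic closed semialgebraic sets with Archimedean modules $\mathcal M_0,\mathcal M_u,\mathcal M_r$. The set $\mathbb R^n\setminus\mathcal X$ is a finite union of basic closed semialgebraic sets $\mathcal Y_i$, with modules $\mathcal M_{e,i}$.

The first condition holds if $f$ is polynomial in $(x,\theta)$ and $\theta$ has all moments. The three compact sets have Archimedean modules once a redundant ball constraint is added. No such condition is placed on the $\mathcal M_{e,i}$. We seek a polynomial $p$ with
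$$p-\epsilon\in\mathcal M_0,\qquad\gamma Pp-p\in\mathcal M_u,\qquad1-p\in\mathcal M_r,\qquad-p\in\mathcal M_{e,i}\ \text{ for all }i.\tag{15}$$
For fixed $\gamma$ and fixed degrees, this is a semidefinite program.

### 5.2 Soundness and Completeness

Putinar's theorem does not apply to the last constraint in (15), because the unsafe region is unbounded. We apply it on a large ball and then remove the ball constraint with a polynomial cutoff.

**Theorem 6.** Under Assumptions 1, 3 and 5, program (15) is feasible for some $\gamma\in(0,1)$ and some finite degrees if and only if $\epsilon<\epsilon_{\rm rob}$. If Assumption 2 also holds, this is equivalent to $\mathbb P_{\rm RA}>\epsilon$ on $\mathcal X_0$.

**Proof. 1. Soundness.** A solution of (15) satisfies (2), so Theorem 1 applies.

**2. Completeness.** Let $\epsilon<\epsilon_{\rm rob}$. Theorem 3 gives a polynomial barrier function $p$ with margin $\mu>0$.

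**Step 1: A Certificate on a Ball.** Since all $m_{2j}$ are finite, we can choose $R$ with
$$\sup_{\nu\in\mathcal N}\int_{|y|>R/2}|p|\,d\nu<\mu/6.$$
Putinar's theorem on $\mathcal Y_i\cap\{|y|\le R\}$ gives
$$-p=\tau_i+\sigma_i(R^2-|y|^2),\qquad\tau_i\in\mathcal M_{e,i},\quad\sigma_i\text{ SOS}.$$
Choose $K>0$ and $l\in\mathbb N$ such that $|p|\le K\langle y\rangle^{2l}$ and every $K\langle y\rangle^{2l}-\sigma_i$ is SOS. This is possible because $\langle y\rangle^{2l}$ has a positive definite diagonal Gram matrix in the monomials of degree at most $l$.

**Step 2: A Polynomial Cutoff.** Take an even smooth function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-R/2,R/2]$ and vanishes outside $[-R,R]$. For each $\nu\in\mathcal N$, push the measure $\langle y\rangle^{2l+2}\nu/m_{2l+2}$ forward under $y\mapsto|y|$, and symmetrize the result about $0$.

The resulting family of measures on $\mathbb R$ has moments $m_{2j+2l+2}/m_{2l+2}$. Its moment ratios form a tail of the original sequence $(\rho_k)$. By (7), its Carleman sums diverge. Lemma 2 and (5) therefore give univariate polynomials $\chi_-\le\varphi\le\chi_+$ whose difference has uniformly small integral. By symmetry we may take both to be even. Put
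$$\chi(y)=\chi_+(|y|),\qquad\psi(y)=(\chi_+-\chi_-)(|y|).$$
These are polynomials in $y$, and we can arrange that
$$\sup_{\nu\in\mathcal N}\int K\langle y\rangle^{2l+2}\psi\,d\nu<\mu/6.\tag{16}$$

The polynomials $\chi$, $\psi$ and
$$\Phi=\chi\,(R^2-|y|^2)+|y|^2\psi$$
are nonnegative. For $\Phi$, use $\chi\le\psi$ when $|y|\ge R$.

All three are SOS. Indeed, an even nonnegative univariate polynomial is a sum of squares. Splitting each squared polynomial into its even and odd parts writes the sum as $\sum_jA_j(t^2)^2+t^2\sum_jB_j(t^2)^2$. This is SOS in $y$ after substituting $t^2=|y|^2$.

**Step 3: A Global Certificate.** Define
$$\tilde p=\chi p-K\langle y\rangle^{2l}|y|^2\psi.$$
For each $i$,
$$-\tilde p=\chi\tau_i+\sigma_i\Phi+\big(K\langle y\rangle^{2l}-\sigma_i\big)|y|^2\psi\in\mathcal M_{e,i}.$$
Since $0\le\chi-\varphi(|y|)\le\psi$,
$$|\tilde p-p|\le(1-\varphi(|y|))|p|+K\langle y\rangle^{2l+2}\psi.$$
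By the choice of $R$ and (16), $\int|\tilde p-p|\,d\nu<\mu/3$ for all $\nu\in\mathcal N$. Hence $\tilde p$ satisfies (2a)–(2c) with margin at least $\mu/3$. The three residuals are polynomials, so these margins persist on the closures. Putinar's theorem gives the first three constraints of (15).

The last assertion follows from Theorem 2. ∎

In the bounded setting of [1], Theorems 2 and 3 and Putinar's theorem apply directly to (3). The SOS program of [1] is thus complete as it stands, without the absolute continuity hypothesis.

## 6 Illustrative Examples

**Example 1 (Degenerate and Unbounded Noise).** Remove the first disturbance from Example 2 of [1]:
$$x_{k+1}=x_k+x_ky_k,\qquad y_{k+1}=-0.5y_k+x_ky_k+\theta_k.$$
Let $\mathcal X=\{x^2+y^2<1\}$ and $\mathcal X_r=\{x^2+y^2<0.1\}$. Let $\mathcal X_0$ be the closed disc of radius $0.1$ centered at $(-0.5,-0.5)$. Every transition measure is carried by a line, so the converse theorem of [1] does not apply for any noise law. Theorem 2 applies for every noise law. Theorem 6 applies, for instance, to finitely supported, uniform, Gaussian and Laplace noise.

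**Example 2 (Robustness Cannot Be Omitted).** Let $\theta$ be uniform on $[-\frac12,\frac12]$. Put $f(x,\theta)=2+\theta$ for $x\ge0$ and $f(x,\theta)=-2+\theta$ for $x<0$. Take $\mathcal X=(-1,3)$, $\mathcal X_r=(1,3)$ and $\mathcal X_0=\{0\}$. Then $\epsilon_*=1$. An arbitrarily small shift of the initial state to the left causes certain failure, so $\epsilon_{\rm rob}=0$. No continuous barrier function exists for any positive threshold, although the transition densities are uniformly bounded.

**Example 3 (Polynomials Can Certify Nothing).** Let $x_{k+1}=\theta_k$, where $\theta$ has density proportional to $w(t)=e^{-\sqrt{|t|}}$. Take $\mathcal X=(-R,R)$, $\mathcal X_r=(-\eta,\eta)$ and $\mathcal X_0=\{1\}$, with $0<\eta<1<R$. For fixed $\eta$,
$$\epsilon_*=\frac{\mathbb P(|\theta|<\eta)}{\mathbb P(|\theta|<\eta)+\mathbb P(|\theta|\ge R)}\longrightarrow1\qquad(R\to\infty).$$

Here $J_1/J_d\ge h_\infty>0$ for all $d$. If a real polynomial $\pi$ satisfies $\int|\pi|w=h_\infty$, then Lemma 3 bounds $|\pi'|$ on $[-1,1]$, and the integral bounds $\min_{[-1,1]}|\pi|$. By homogeneity, there is $C_5$ such that every real polynomial satisfies
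$$\max_{[-1,1]}|\pi|\le C_5\int|\pi|w.$$

Suppose that $p$ is a polynomial barrier function for a positive threshold. The constant $M=\mathbb E[p(\theta)]$ is positive by (2a) and (2b). By (2b) and (2d), $\pi=M-p$ is positive outside $\mathcal X_r$. Also $\int\pi w=0$. Therefore
$$0<\int|\pi|w\le2\int_{-\eta}^\eta|\pi|w\le4\eta C_5\int|\pi|w.$$
This is impossible for $\eta<1/(4C_5)$, whatever the value of $R$. Smooth barrier functions can thus certify thresholds arbitrarily close to one on instances where polynomials certify no positive threshold.

## 7 Conclusion

For Borel systems with a bounded safe set, continuous barrier functions certify exactly the thresholds below the robust reach-avoid probability. For continuous dynamics and open sets, this is the nominal probability, and no hypothesis on the noise is needed. Under a uniform Carleman condition, polynomials have the same power, and so do SOS programs for polynomial systems with semialgebraic data. For the additive systems of Theorem 5, the noise tails determine the exact order of the loss.

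Several questions remain. Our upper bounds concern the degree of the barrier function and do not bound the SOS multipliers. We have not proved a matching lower bound for bounded noise, and we do not claim that Carleman's condition is necessary outside the class of Theorem 5.
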